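# Second-order composed cones and Lagrange multipliers without convexity in Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a multiplier rule for set-valued optimization in terms of second-order composed cones, with no convexity assumption on the maps, when the objective and constraint spaces are Asplund. One fixed multiplier is nonnegative, up to an arbitrarily small relative error, on the composed cone in a suitable direction. Such multipliers characterize the Benson proper efficient solutions that satisfy an image regularity condition. The tool is a nonconvex minimax theorem which holds exactly in Asplund spaces. For Lipschitz, directionally differentiable data the method has two further consequences. First, the Lagrangian form of the multiplier rule needs no compactness assumption on the maps, provided that all spaces are Asplund or, for the Michel–Penot subdifferential, that the decision space is separable. Second, the Euler–Lagrange inclusion holds with the limiting subdifferential and without any convex hull, for single and multiple integrals.

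**Mathematics Subject Classification.** 90C46, 90C48, 90C26, 49J52.

**Keywords.** Set-valued optimization, second-order composed cones, Benson proper efficiency, Lagrange multipliers, Asplund spaces.

## 1. Introduction

A multiplier rule for a set-valued problem is usually obtained by replacing the epigraph with a cone and separating this cone from the directions of descent. Li *et al.* [13] and Wang *et al.* [20] composed two contingent cones for this purpose and treated cone-convex maps. Zhang and Wang [21] composed two radial cones and studied Benson proper efficiency under weaker hypotheses. Their necessary multiplier condition [21, Thm. 4.2] still requires the epigraph to generate a convex cone. This leaves open what composed cones can say about multipliers when there is no convexity at all.

In finite dimensions much is known. Treiman [19] introduced a nonconvex subdifferential smaller than the limiting one. Gfrerer [9] showed, under a qualification condition, that finitely many iterated contingent cones produce an exact multiplier; his argument is an induction on dimension. In infinite dimensions one can give up linear multipliers, as García-Castaño and Melguizo-Padial [8] do. Alternatively, one can take a weak\* limit of approximate multipliers, as in Bao and Mordukhovich [1] and in [16].

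The weak\* limit has two well-known costs. First, it does not preserve stationarity of the Lagrangian. Rules for Lipschitz maps with infinite-dimensional range therefore assume the maps to be compactly, or strictly, Lipschitzian [6, 16]. Second, it convexifies. Mehlitz and Wachsmuth [14] showed that, for pointwise constraints in nonatomic Lebesgue spaces, the limiting normal cone is dense in Clarke's. Likewise, the Euler–Lagrange inclusions of Clarke [2] and of Ioffe and Rockafellar [12] contain a convex hull. Harder and Wachsmuth [11] avoided convexification for a class of complementarity constraints by combining multipliers of auxiliary problems.

We show that in Asplund spaces the approximate multipliers can all be taken *equal*, so that no limit is needed. We shrink the set of candidate multipliers until it is minimal, and prove that each of its weak\* strongly exposed points works at every level of accuracy (Theorem 3.1). This has three applications.

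- It gives necessary multiplier conditions on composed cones, and a characterization of regular proper solutions, without convexity or domination assumptions (Theorems 4.1 and 4.2).
- For Lipschitz, directionally differentiable maps, it removes the compactness assumption from the Lagrangian rule (Theorem 4.3).
- For Lipschitz, directionally differentiable integrands, it removes the convex hull from the Euler–Lagrange inclusion (Theorem 5.2).

Section 2 fixes the notation and the problem. Section 3 contains the minimax theorem and a variant for separable domains. Section 4 treats the set-valued problem, and Section 5 treats integral functionals.

## 2. Preliminaries and notations

Throughout, $X,Y,Z,W$ are real Banach spaces and $\mathbb B$ denotes a closed unit ball. For $\Lambda\subset W^*$ we write $\sigma_\Lambda(w)=\sup_{\lambda\in\Lambda}\lambda(w)$. A *slice* of $\Lambda$ is a nonempty set $\{\lambda\in\Lambda:\lambda(w)>\alpha\}$ with $w\in W$ and $\alpha\in\mathbb R$. For $p\in K$, the radial and contingent cones are
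$$R(K,p)=\operatorname{clcone}(K-p),\qquad T(K,p)=\{q:\exists\,t_k\downarrow0,\ q_k\to q,\ p+t_kq_k\in K\}.$$

**Definition 2.1.** A map $f:X\to W$ is *LD at $x$* if it is Lipschitz near $x$ and the norm limit $f'(x;u)=\lim_{t\downarrow0}(f(x+tu)-f(x))/t$ exists for every $u\in X$.

In this case $f'(x;\cdot)$ is Lipschitz and positively homogeneous.

The Fréchet subdifferential is denoted by $\hat\partial$. Let $f$ be real-valued and LD at $x$. The limiting subdifferential $\partial_Mf(x)$ consists of the weak\* limits of sequences $\xi_k\in\hat\partial f(x_k)$ with $x_k\to x$; we use it only in Asplund spaces. The Michel–Penot subdifferential [15], which is contained in Clarke's, is
$$\partial_{MP}f(x)=\Big\{\xi\in X^*:\ \xi(v)\le\sup_{u\in X}\,[f'(x;u+v)-f'(x;u)]\ \ \forall v\in X\Big\}.$$

A space is *Asplund* if each of its separable subspaces has a separable dual. Reflexive spaces and finite products of Asplund spaces are Asplund. We use the following classical results.

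**Lemma 2.1.** (See [5]) *Let $h\ge0$ be lower semicontinuous on a complete metric space $(M,d)$, let $h(u)<\varepsilon$, and let $r>0$. Then there is $v$ with $d(u,v)\le r$, $h(v)\le h(u)$ and $h\ge h(v)-(\varepsilon/r)\,d(\cdot,v)$.*

**Lemma 2.2.** *Let $\Lambda\subset W^*$ be nonempty, convex and weak\* compact.*

(i) (See [17, Thm. 5.12]) *If $W$ is Asplund, then $\Lambda$ is the weak\* closed convex hull of its weak\* strongly exposed points. Each such point lies in slices of arbitrarily small norm diameter.*

(ii) (Choquet's lemma, see [7]) *The slices containing an extreme point of $\Lambda$ form a base of its weak\* neighbourhoods in $\Lambda$.*

**Lemma 2.3.** (See [3, Thm. I.5.3]) *If $W$ is not Asplund, there are an equivalent norm $|\cdot|$ and $\varepsilon_0>0$ such that*
$$\limsup_{v\to0}\frac{|u+v|+|u-v|-2|u|}{|v|}\ge\varepsilon_0\qquad\forall u\in W.$$

**Lemma 2.4.** (See [16, Thm. 2.33]) *Let $X$ be Asplund, and let $f,g$ be Lipschitz near a local minimizer $x$ of $f+g$. For each $\eta>0$ there are $x_1,x_2\in x+\eta\mathbb B$ with $0\in\hat\partial f(x_1)+\hat\partial g(x_2)+\eta\mathbb B$.*

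Let $C\subset Y$ and $D\subset Z$ be closed convex cones with dual cones $C^+$ and $D^+$. We assume that $C=\operatorname{cone}B$ for a nonempty convex set $B$ with $0\notin\operatorname{cl}B$. The set of functionals that are positive on $C\setminus\{0\}$ is denoted by $C^{+i}$. Given $E\subset X$, $F:E\to2^Y$ and $G:E\to2^Z$, consider
$$\text{(SP)}\qquad \operatorname{Min}_C F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset,\ x\in E.$$
Let $U$ be its feasible set. Fix $x_0\in U$, $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap(-D)$. Put $p_0=(x_0,y_0,z_0)$ and
$$S=\{(x,y,z):x\in E,\ y\in F(x)+C,\ z\in G(x)+D\},\qquad \mathcal I=\{(y-y_0,z):(x,y,z)\in S\}.$$
Thus $S$ is the epigraph of $(F,G)$.

**Definition 2.2.** The pair $(x_0,y_0)$ is

(i) a *weakly efficient solution* if $(F(U)-y_0)\cap(-\operatorname{int}C)=\emptyset$;

(ii) a *Benson proper efficient solution* if $\operatorname{clcone}(F(U)+C-y_0)\cap(-C)=\{0\}$;

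(iii) a *regular proper solution* if $\operatorname{dist}(-B\times\{0\},\operatorname{cone}\mathcal I)>0$.

Since $(F(U)+C-y_0)\times\{0\}\subset\mathcal I$, (iii) implies (ii). If $B$ is compact, as in [21, Thm. 4.2], then (iii) means that $\operatorname{clcone}\mathcal I\cap(-C\times\{0\})=\{0\}$. This is the vector form of the image regularity condition in [4]. For $Z=\{0\}$ it coincides with (ii).

## 3. Composed multipliers and a minimax theorem

In this section we define the multipliers and prove the two results that produce them.

**Definition 3.1.** Let $(M,d)$ be a metric space and $g:M\to\mathbb R\cup\{+\infty\}$. A point $u$ with $g(u)<\infty$ is *$\varepsilon$-stationary* if $g(v)\ge g(u)-\varepsilon d(u,v)$ for all $v$ near $u$. We call $g$ *asymptotically stationary* if it has an $\varepsilon$-stationary point for every $\varepsilon>0$.

**Definition 3.2.** A pair $(\phi,\psi)\in C^+\times D^+$ is a *composed multiplier* of a closed cone $K\subset X\times Y\times Z$ if $(x,y,z)\mapsto\phi(y)+\psi(z)$ is asymptotically stationary on $K$.

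For such a pair and every $\varepsilon>0$, there is a direction $q\in K$ with
$$\phi(y)+\psi(z)\ge-\varepsilon\|(x,y,z)\|\qquad\forall(x,y,z)\in T(K,q).\tag{3.1}$$
The direction depends on $\varepsilon$, but the multiplier does not.

**Remark 3.1.** For $K=T(S,p_0)$, the set $T(K,q)$ is the composed cone of [13, 20]. If $K=R(S,p_0)$ is convex, it is the cone $R(K,q)$ of [21].

One always has $K\subset R(K,q)$. Hence the composed multipliers of a convex $K$ are exactly the pairs in $C^+\times D^+$ that are nonnegative on $K$. The same inclusion explains why the outer cone in (3.1) is contingent. A radial outer cone would force nonnegativity on $K$, which is impossible in Example 4.1 below.

**Definition 3.3.** Let $J:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and positively homogeneous, with $J(0)=0$. Put
$$\partial_cJ=\{\xi\in X^*:J-\xi\text{ is asymptotically stationary}\}.$$
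If $f:X\to\mathbb R$ is LD at $x$, its *composed subdifferential* is $\partial_cf(x)=\partial_c[f'(x;\cdot)]$.

By definition, $\partial_cJ$ is norm closed and contains $\hat\partial J(u)$ for every $u$.

**Proposition 3.1.** *Let $f:X\to\mathbb R$ be LD at $x$. Then $\partial_cf(x)\subset\partial_{MP}f(x)$. If $X$ is separable and Asplund, then also $\partial_cf(x)\subset\partial_Mf(x)$.*

*Proof.* Write $J=f'(x;\cdot)$, and let $\xi\in\partial_cJ$ and $\varepsilon>0$. Choose $u$ and $r>0$ such that
$$J(u+v)-J(u)\ge\xi(v)-\varepsilon\|v\|\qquad\text{for }\|v\|\le r.$$
By homogeneity, $\sup_{u'}[J(u'+v)-J(u')]\ge\xi(v)-\varepsilon\|v\|$ for all $v$. Letting $\varepsilon\to0$ gives the first inclusion.

Let $V$ be a finite-dimensional subspace containing $u$. The functions $J_t=(f(x+t\,\cdot)-f(x))/t$ converge to $J$ uniformly on the compact ball $V\cap(u+r\mathbb B)$. On the relative boundary of this ball, $J-\xi+2\varepsilon\|\cdot-u\|$ exceeds its value at $u$ by at least $\varepsilon r$. So for small $t$, the function $J_t-\xi+2\varepsilon\|\cdot-u\|$ attains its minimum over the ball at a relatively interior point $u_t$. For large $\kappa$, the point $x+tu_t$ is then a local minimizer on $X$ of
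$$f-\xi+2\varepsilon\|\cdot-x-tu\|+\kappa\operatorname{dist}(\cdot,x+V).$$
Taking $t$ small and applying Lemma 2.4, we obtain $x'\in x+\varepsilon\mathbb B$ and $\xi'\in\hat\partial f(x')$ with $\|(\xi'-\xi)|_V\|\le3\varepsilon$.

Now take $\varepsilon=1/k$, and let $V$ contain the first $k$ terms of a dense sequence in $X$. The resulting functionals $\xi'$ are bounded for large $k$ and converge weak\* to $\xi$. □

Both main results rest on the following lemma.

**Lemma 3.1.** *Let $M$ be a set, $J:M\to\mathbb R\cup\{+\infty\}$ and $\Phi:M\to W$. Call a nonempty convex weak\* compact set $\Lambda\subset W^*$ sufficient if $J+\sigma_\Lambda\circ\Phi\ge0$. Every sufficient set contains a minimal one.*

*Let $\Lambda$ be minimal, let $\Sigma\ne\Lambda$ be a slice of it, and put*
$$h=J+\sigma_\Lambda\circ\Phi,\qquad g=(\sigma_\Lambda-\sigma_{\Lambda\setminus\Sigma})\circ\Phi.$$

(i) *For every $\theta\in(0,1)$ there is $u\in M$ with $0\le h(u)<\theta g(u)$.*

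(ii) *If $g(v)>0$, then every maximizer of $\lambda\mapsto\lambda(\Phi(v))$ on $\Lambda$ lies in $\Sigma$.*

*Proof.* For a chain $(\Lambda_i)$ of sufficient sets and $u\in M$, the sets $\{\lambda\in\Lambda_i:J(u)+\lambda(\Phi(u))\ge0\}$ form a chain of nonempty compact sets. Hence $\bigcap_i\Lambda_i$ is sufficient, and Zorn's lemma applies.

Write $\Sigma=\{\lambda\in\Lambda:\lambda(w)>\alpha\}$. The set
$$\Lambda_\theta=(1-\theta)\Lambda+\theta(\Lambda\setminus\Sigma)$$
is a nonempty convex weak\* compact subset of $\Lambda$. It is a proper subset, because
$$\sigma_{\Lambda_\theta}(w)\le(1-\theta)\sigma_\Lambda(w)+\theta\alpha<\sigma_\Lambda(w).$$
By minimality, $J+\sigma_{\Lambda_\theta}\circ\Phi=h-\theta g$ takes a negative value. This proves (i). Part (ii) follows from the definition of $g$. □

**Theorem 3.1.** *Let $W$ be Asplund and let $(M,d)$ be a complete metric space. Let $J:M\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, let $\Phi:M\to W$ be Lipschitz, and let $\Lambda\subset W^*$ be nonempty, convex and weak\* compact. Put $\mathcal L_\lambda=J+\lambda\circ\Phi$ and*
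$$\Lambda_c=\{\lambda\in\Lambda:\mathcal L_\lambda\text{ is asymptotically stationary}\}.$$
*If $\inf_{u\in M}\max_{\lambda\in\Lambda}\mathcal L_\lambda(u)$ is finite, then $\Lambda_c\ne\emptyset$ and*
$$\inf_{u\in M}\ \max_{\lambda\in\Lambda}\mathcal L_\lambda(u)=\inf_{u\in M}\ \sup_{\lambda\in\Lambda_c}\mathcal L_\lambda(u).\tag{3.2}$$
*Conversely, if $W$ is not Asplund, there are data satisfying all the other assumptions for which $\Lambda_c=\emptyset$.*

*Proof.* After subtracting a constant from $J$, the left side of (3.2) is $0$. We must show that $\sup_{\lambda\in\Lambda_c}\mathcal L_\lambda\ge0$. For this we may replace $\Lambda$ by a minimal sufficient subset. By Lemma 2.2(i), it is then enough to show that every weak\* strongly exposed point $\lambda$ of $\Lambda$ belongs to $\Lambda_c$.

If $\Lambda=\{\lambda\}$, then $\mathcal L_\lambda\ge0$, and Lemma 2.1 gives the claim. Otherwise, let $0<\eta<\operatorname{diam}\Lambda$ and $\theta\in(0,1)$. Choose a slice $\Sigma\ni\lambda$ of diameter at most $\eta$, and take $h,g,u$ from Lemma 3.1.

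Let $\ell>0$ be a Lipschitz constant of $\Phi$, and put $\kappa=2\ell\sup_{\mu\in\Lambda}\|\mu\|$. This number is independent of $\eta$ and $\theta$, and $g$ is $\kappa$-Lipschitz. Set $r=g(u)/\kappa>0$. Then $g>0$ on the open ball of radius $r$ about $u$, and $h(u)<\theta\kappa r$. Lemma 2.1 gives $v$ with $d(u,v)\le r/2$, $h(v)<\infty$ and
$$h(v')-h(v)\ge-2\theta\kappa\,d(v',v)\qquad\forall v'\in M.\tag{3.3}$$

Let $d(v',v)<r/2$. Then $g(v')>0$, so $h(v')=\mathcal L_\mu(v')$ for some $\mu\in\Sigma$. Since $h(v)\ge\mathcal L_\mu(v)$ and $\|\mu-\lambda\|\le\eta$,
$$h(v')-h(v)\le\mathcal L_\mu(v')-\mathcal L_\mu(v)\le\mathcal L_\lambda(v')-\mathcal L_\lambda(v)+\eta\ell\,d(v',v).$$
Together with (3.3), this shows that $v$ is $(2\theta\kappa+\eta\ell)$-stationary for $\mathcal L_\lambda$. Both $\theta$ and $\eta$ can be arbitrarily small, so $\lambda\in\Lambda_c$.

For the converse, give $M=W$ the norm of Lemma 2.3. Let $\Phi$ be the identity, let $J=-|\cdot|$, and let $\Lambda$ be the dual unit ball. Then $J+\sigma_\Lambda=0$. If $u$ is $\varepsilon$-stationary for $J+\lambda$, adding the inequalities at $u+v$ and $u-v$ gives
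$$|u+v|+|u-v|-2|u|\le2\varepsilon|v|$$
for small $v$. Hence $\varepsilon\ge\varepsilon_0/2$, and $\Lambda_c=\emptyset$. □

**Remark 3.2.** Minimal convex majorants belong to the Demyanov–Rubinov theory of exhausters; see Gorokhovik [10]. Searching a convex set of functionals for a nonconvex multiplier is the idea of [11]. To our knowledge, Lemma 3.1(i) and its combination with small slices are new.

The spaces $C[0,1]$ and $L^\infty(0,1)$ are not Asplund. On separable domains, a weaker conclusion holds for every range space.

**Theorem 3.2.** *Let $X$ be separable and $W$ arbitrary. Let $\Phi:X\to W$ be Lipschitz and positively homogeneous, and let $\Lambda\subset W^*$ be nonempty, convex and weak\* compact with $\sigma_\Lambda\circ\Phi\ge0$. Then $0\in\partial_{MP}(\lambda\circ\Phi)(0)$ for some $\lambda\in\Lambda$.*

*Proof.* We may take $\Lambda$ minimal, with $J=0$. For $x\ne0$ put
$$m_x(\lambda)=\sup_{u\in X}\lambda\big(\Phi(u+x)-\Phi(u)\big).$$
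This function is convex, weak\* lower semicontinuous and bounded on $\Lambda$, and it depends continuously on $x$. We need $\lambda$ with $m_x(\lambda)\ge0$ for all $x\neq0$. If $\Lambda$ is a singleton, take $u=0$. Assume that it is not.

*Step 1: $\sup_\Sigma m_x\ge0$ for every slice $\Sigma$.* Since $\Lambda$ has a proper slice, we may assume that $\Sigma\ne\Lambda$. Given $\theta\in(0,1)$, take $h,g,u$ from Lemma 3.1, and let $\kappa>0$ be a Lipschitz constant of $g$. For $t=g(u)/(2\kappa\|x\|)$ we have $g(u+tx)>0$. So some $\lambda\in\Sigma$ satisfies $\lambda(\Phi(u+tx))=h(u+tx)\ge0$. By homogeneity,
$$m_x(\lambda)\ge\frac{\lambda(\Phi(u+tx)-\Phi(u))}{t}\ge-\frac{h(u)}t\ge-2\theta\kappa\|x\|.$$
Let $\theta\to0$.

*Step 2.* Let $Q$ be the weak\* closure of the set of extreme points of $\Lambda$. We claim that, for $\varepsilon>0$, the relatively open set $\{\lambda\in Q:m_x(\lambda)>-\varepsilon\}$ is dense in $Q$.

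If not, Lemma 2.2(ii) gives a slice $\Sigma=\{\lambda\in\Lambda:\lambda(w)>\alpha\}$ with $m_x\le-\varepsilon$ on $\Sigma\cap Q$. The convex compact sets $A=\{\lambda\in\Lambda:m_x(\lambda)\le-\varepsilon\}$ and $A'=\Lambda\setminus\Sigma$ cover $Q$. By the Krein–Milman theorem, $\Lambda=\operatorname{conv}(A\cup A')$.

Put $\beta=\sigma_\Lambda(w)$ and let $\tau\in(0,1)$. If $\lambda\in\Lambda$ and $\lambda(w)>\beta-\tau(\beta-\alpha)$, then any such decomposition of $\lambda$ gives $A'$ weight less than $\tau$. Consequently,
$$m_x(\lambda)\le-(1-\tau)\varepsilon+\tau\sup_\Lambda|m_x|.$$
For small $\tau$ this contradicts Step 1, which proves the claim.

Let $x$ range over a countable dense subset of $X\setminus\{0\}$ and $\varepsilon$ over the numbers $1/k$. By Baire's theorem, the corresponding dense open subsets of the compact space $Q$ have a common point $\lambda$. By continuity, $m_x(\lambda)\ge0$ for all $x\ne0$. □

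## 4. Optimality conditions of problem (SP)

We consider three alternative hypotheses.

**(H1)** $(x_0,y_0)$ is a regular proper solution.

**(H2)** $(x_0,y_0)$ is Benson proper efficient, $B$ is compact, and $\emptyset\ne\operatorname{int}D\ne Z$.

**(H3)** $(x_0,y_0)$ is weakly efficient, $\operatorname{int}C\ne\emptyset$, and $\emptyset\ne\operatorname{int}D\ne Z$.

A pair $(\phi,\psi)\in C^+\times D^+$ is called *admissible* if it is nonzero and, in addition, $\phi\in C^{+i}$ under (H1), or $\phi\in C^{+i}\cup\{0\}$ under (H2). For $\delta>0$ put
$$\Lambda_\delta=\{(\phi,\psi)\in C^+\times D^+:\ \|(\phi,\psi)\|\le1,\ \phi\ge\delta\text{ on }B\}.$$

**Lemma 4.1.** *Under each of* (H1)–(H3) *there is a nonempty convex weak\* compact set $\Lambda$ of admissible pairs with $\sigma_\Lambda\ge0$ on $\mathcal I$. Under* (H1) *one can take $\Lambda=\Lambda_\delta$ for some $\delta>0$. Moreover, $\Lambda^0=\{(\phi,\psi)\in\Lambda:\psi(z_0)=0\}$ is nonempty and*
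$$\sigma_{\Lambda^0}(y,z)\ge0\qquad\forall(x,y,z)\in T(S,p_0).\tag{4.1}$$

*Proof.* Under (H1), let $\delta$ be the distance in Definition 2.2(iii), and let $w\in\mathcal I$. The convex set $\{tw+k:t>0,\ k\in C\times D\}$ lies in $\operatorname{cone}\mathcal I$. Separate it from the open $\delta$-neighbourhood of $-B\times\{0\}$ by a functional $(\phi,\psi)$ of norm one. This functional is nonnegative at $w$ and on $C\times D$, and $\phi\ge\delta$ on $B$. Thus $\sigma_{\Lambda_\delta}(w)\ge0$.

Under (H2), the distance $\delta$ from $-B$ to $\operatorname{cone}(F(U)+C-y_0)$ is positive. Put $\Lambda_Y=\{\phi:\|\phi\|\le1,\ \phi\ge\delta\text{ on }B\}$. Under (H3), put $\Lambda_Y=\{\phi\in C^+:\phi(c)=1\}$ with $c\in\operatorname{int}C$. In both cases, separation gives $\sigma_{\Lambda_Y}\ge0$ on $F(U)+C-y_0$. Fix $e\in\operatorname{int}D$, let $\Lambda_Z=\{\psi\in D^+:\psi(e)=1\}$, and set
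$$\Lambda=\operatorname{conv}\big((\Lambda_Y\times\{0\})\cup(\{0\}\times\Lambda_Z)\big).$$
This set is weak\* compact and consists of admissible pairs. Let $(x,y,z)\in S$. If $z\notin-D$, then $\sigma_{\Lambda_Z}(z)\ge0$. If $z\in-D$, then $x\in U$ and $\sigma_{\Lambda_Y}(y-y_0)\ge0$. Hence $\sigma_\Lambda\ge0$ on $\mathcal I$.

Finally, $w_0=(0,z_0)\in\mathcal I$ and $z_0\in-D$, so $\sigma_\Lambda(w_0)=0$. Thus $w_0$ minimizes the Lipschitz convex function $\sigma_\Lambda$ on $\mathcal I$. Its subdifferential at $w_0$ is $\Lambda^0$, and its directional derivative there is $\sigma_{\Lambda^0}$. This gives (4.1). □

**Theorem 4.1.** *Let $Y$ and $Z$ be Asplund, and assume one of* (H1)–(H3). *Then $R(S,p_0)$ has an admissible composed multiplier. Also, $T(S,p_0)$ has an admissible composed multiplier with $\psi(z_0)=0$.*

*Proof.* Take $\Lambda$ from Lemma 4.1. Since $-z_0\in D$,
$$\sigma_\Lambda(y-y_0,z-z_0)\ge\sigma_\Lambda(y-y_0,z)\ge0\qquad\forall(x,y,z)\in S.$$
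Hence $\sigma_\Lambda(y,z)\ge0$ on $R(S,p_0)$. Apply Theorem 3.1 with $M=R(S,p_0)$, $J=0$ and $\Phi(x,y,z)=(y,z)$. For the second assertion use $M=T(S,p_0)$, the set $\Lambda^0$, and (4.1). □

**Remark 4.1.** Suppose that $R(S,p_0)$ is convex, as in [21]. By Remark 3.1, the multiplier is nonnegative on this cone. It is therefore nonnegative on $R(R(S,p_0),(u,v,w))$ for every $(u,v,w)\in R(S,p_0)$ with $(v,w)\in-(C\times D)$. This is the inequality in [21, Thm. 4.2].

Some regularity is needed to ensure $\phi\ne0$, in that theorem as well as here. Take $E=\mathbb R$, $F(x)=\{x\}$, $G(x)=\{x^2\}$ and $C=D=\mathbb R_+$. The radial cone at the origin is $\{y\ge x,\ z\ge0\}$, which forces $\phi=0$.

Equality (3.2) shows that composed multipliers also certify global optimality.

**Theorem 4.2.** *Let $Y$ and $Z$ be Asplund. Let $\Gamma_\delta$ be the set of composed multipliers of $R(S,(x_0,y_0,0))$ that belong to $\Lambda_\delta$. Then $(x_0,y_0)$ is a regular proper solution of* (SP) *if and only if, for some $\delta>0$, the set $\Gamma_\delta$ is nonempty and*
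$$\sup_{(\phi,\psi)\in\Gamma_\delta}\,[\phi(y-y_0)+\psi(z)]\ge0\qquad\forall x\in E,\ y\in F(x),\ z\in G(x).\tag{4.2}$$
*In particular, this condition implies Benson proper efficiency. It is equivalent to Benson proper efficiency when $B$ is compact and $Z=\{0\}$.*

*Proof.* Note that $(x_0,y_0,0)\in S$, because $0\in z_0+D$. Under (H1), Lemma 4.1 gives $\sigma_{\Lambda_\delta}(y,z)\ge0$ on $M=R(S,(x_0,y_0,0))$. Now (4.2) follows from (3.2) with $J=0$ and $\Phi(x,y,z)=(y,z)$.

Conversely, (4.2) gives $\sigma_{\Gamma_\delta}\ge0$ on $\operatorname{cone}\mathcal I$. For $w\in\operatorname{cone}\mathcal I$ and $b\in B$,
$$\|w+(b,0)\|\ge\sigma_{\Gamma_\delta}(w+(b,0))\ge\sigma_{\Gamma_\delta}(w)+\delta\ge\delta.$$
So $(x_0,y_0)$ is a regular proper solution. □

The next example shows that the error $\varepsilon$ in (3.1) cannot be removed, even by composing further contingent cones. Thus the exact rule of [9] does not extend to Hilbert space.

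**Example 4.1.** Let $X=E=L^2(-1,1)$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $Z=\{0\}$. Let $(Ax)(t)=tx(t)$. Put $F(0)=0$ and, for $x\ne0$,
$$F(x)=\|x\|\,(\cos\vartheta(x),\sin\vartheta(x)),\qquad \vartheta(x)=\frac\pi4+\frac{2\pi}3\,\frac{\langle Ax,x\rangle}{\|x\|^2}.$$
The map $F$ is Lipschitz and positively homogeneous. Both $F(X)$ and $F(X)+C$ have as closure the sector of angles $[-5\pi/12,\,11\pi/12]$. This sector meets $-C$ only at $0$, so (H1) holds at the origin. The sector lies in no half-plane.

Since $A$ has no eigenvector, $\vartheta'(u)\ne0$ for $u\ne0$. Also $\vartheta'(u)u=0$. Hence $F'(u)$ is onto for every $u\neq0$.

Here $R(S,0)=T(S,0)=S$. By induction, every iterated contingent cone of $S$ has the form $\{(x,y):y\in H(x)+C'\}$, where $C'$ is a closed convex cone and $H$ is either $F$ or some $F'(u)$ with $u\ne0$. No $\phi\ne0$ is nonnegative on such a cone.

For single-valued data we obtain a rule in terms of the Lagrangian. Below, $N(E,x_0)$ is the normal cone of convex analysis.

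**Theorem 4.3.** *Let $E$ be convex, let $F:X\to Y$ and $G:X\to Z$ be LD at $x_0$, and assume one of* (H1)–(H3).

(i) *If $X,Y,Z$ are Asplund, there is an admissible pair with $\psi(G(x_0))=0$ and*
$$0\in\partial_c(\phi\circ F+\psi\circ G)(x_0)+N(E,x_0).$$

(ii) *If $X$ is separable and $Y,Z$ are arbitrary, the same holds with $\partial_{MP}$ in place of $\partial_c$.*

*Proof.* By (4.1), the function $u\mapsto\sigma_{\Lambda^0}(F'(x_0;u),G'(x_0;u))$ is nonnegative on $K=\operatorname{cone}(E-x_0)$. Let $\kappa>0$ be a Lipschitz constant of this function. Adding $\kappa\operatorname{dist}(\cdot,K)$ makes it nonnegative on $X$. The added term is the support function of $N(E,x_0)\cap\kappa\mathbb B$. Therefore $\sigma_{\tilde\Lambda}\circ\Phi\ge0$ on $X$, where
$$\Phi(u)=(u,F'(x_0;u),G'(x_0;u)),\qquad\tilde\Lambda=(N(E,x_0)\cap\kappa\mathbb B)\times\Lambda^0.$$
Theorem 3.1 in case (i), and Theorem 3.2 in case (ii), give $(x^*,\phi,\psi)\in\tilde\Lambda$ such that $-x^*$ lies in the stated subdifferential. □

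**Remark 4.2.** By Proposition 3.1, both parts imply the rule with Clarke's subdifferential. For separable $X$, part (i) also implies it with $\partial_M$. Unlike the Lagrangian rules in [6, 16], the theorem requires no norm compactness of the quotients $(G(x_k+t_ku)-G(x_k))/t_k$, where $x_k\to x_0$ and $t_k\downarrow0$. Such compactness already fails at $0$ for the LD map $G(x)=|x|$ on $L^2(0,1)$.

Directional differentiability cannot simply be omitted from Theorem 4.3.

**Example 4.2.** Define $\gamma:\mathbb R\to\ell_2(\mathbb Z)$ by
$$\gamma_k(t)=\operatorname{dist}\big(|t|,\ \mathbb R\setminus(2^{k-1},2^{k+2})\big).$$
At most three coordinates are nonzero at each point, $\gamma$ is Lipschitz, and $\|\gamma(t)\|\ge|t|/2$. Let $D=\{(s,w)\in\mathbb R\times\ell_2:s\ge2\|w\|\}$. The origin minimizes $F(t,s)=t+s$ subject to $G(t,s)=(-s,\gamma(t))\in-D$, and (H2) holds.

For $w\in\ell_2$ we have $w_k\to0$ as $k\to-\infty$, so $\langle w,\gamma\rangle$ has strict derivative $0$ at $0$. For $\psi=(\psi_0,w)\in D^+$, the Lagrangian therefore has strict derivative $(\phi,\phi-\psi_0)$ at the origin. This vanishes only if $\phi=\psi_0=0$, and then $w=0$ because $\|w\|\le2\psi_0$.

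## 5. Pointwise optimality conditions

In this section we show that composed subgradients of integral functionals are not convexified.

Let $(\Omega,\mu)$ be a complete finite measure space and $H=L^2(\mu;\mathbb R^d)$. Let $j:\Omega\times\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be jointly measurable. Assume that each $j_\omega=j(\omega,\cdot)$ is lower semicontinuous and positively homogeneous, with $j_\omega(0)=0$ and $j_\omega\ge-c|\cdot|$ for a constant $c\ge0$. By Fatou's lemma,
$$J(v)=\int_\Omega j_\omega(v(\omega))\,d\mu$$
is lower semicontinuous on $H$.

**Lemma 5.1.** *If $\xi\in\partial_cJ$, then $\xi(\omega)\in\partial_cj_\omega$ almost everywhere.*

*Proof.* Given $\varepsilon>0$, choose $u$ with $J(u)<\infty$ and $r>0$ such that
$$J(u+v)-J(u)-\langle\xi,v\rangle\ge-\varepsilon\|v\|\qquad\text{for }\|v\|\le r.\tag{5.1}$$
For $\rho>1$, the function
$$v\mapsto j_\omega(u(\omega)+v)-\xi(\omega)\cdot v+\tfrac\rho2|v|^2$$
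is lower semicontinuous and coercive on $\mathbb R^d$. It has a minimizer $v_\rho(\omega)$ depending measurably on $\omega$ [18, Thm. 14.37]. Comparison with $v=0$ gives, almost everywhere,
$$\tfrac\rho2|v_\rho|^2\le j_\omega(u)-j_\omega(u+v_\rho)+\xi\cdot v_\rho\le j_\omega(u)+c|u|+\tfrac12(c+|\xi|)^2+\tfrac12|v_\rho|^2.\tag{5.2}$$
Thus $v_\rho\in H$ and $\|v_\rho\|\to0$ as $\rho\to\infty$. Fix $\rho$ with $\|v_\rho\|\le r$. Integrating the first inequality in (5.2) and using (5.1), we get $\|\rho v_\rho\|\le2\varepsilon$.

By minimality, $\xi_\varepsilon=\xi-\rho v_\rho$ satisfies
$$\xi_\varepsilon(\omega)\in\hat\partial j_\omega\big(u(\omega)+v_\rho(\omega)\big)\subset\partial_cj_\omega\quad\text{a.e.}$$
Along some sequence $\varepsilon\to0$ we have $\xi_\varepsilon\to\xi$ almost everywhere. The sets $\partial_cj_\omega$ are closed, so the lemma follows. □

**Example 5.1.** Let $f(v)=-\int_0^1|v|$ on $L^2(0,1)$. If $|s|=1$ almost everywhere and $t>0$, then
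$$f(ts+v)\ge f(ts)-\langle s,v\rangle-2\|v\|^2/t,$$
so $-s\in\hat\partial f(ts)$. Taking weak limits gives $\partial_Mf(0)=\{\xi:|\xi|\le1\text{ a.e.}\}$. In contrast, Lemma 5.1 gives $\partial_cf(0)=\{\xi:|\xi|=1\text{ a.e.}\}$.

**Theorem 5.1.** *Let $\Lambda\subset H$ be nonempty, closed, bounded and convex, and suppose that $J+\sigma_\Lambda\ge0$. Then some $\lambda\in\Lambda$ satisfies $-\lambda(\omega)\in\partial_cj_\omega$ almost everywhere.*

*Proof.* Apply Theorem 3.1 with $M=W=H$ and $\Phi$ the identity, and then Lemma 5.1. □

**Remark 5.1.** If $j_\omega$ is the indicator function of a closed cone, the conclusion is pointwise M-stationarity. In [11] such a conclusion is obtained for complementarity constraints. Here the cones are arbitrary, and the qualification condition is the exact penalty inequality $J+\sigma_\Lambda\ge0$.

For Lipschitz integrands no qualification is needed. Let $\Omega\subset\mathbb R^n$ be bounded and open, let $L:\Omega\times\mathbb R^m\times\mathbb R^{m\times n}\to\mathbb R$ be a Carathéodory function, and put
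$$L_\omega=L(\omega,\cdot,\cdot),\qquad I(y)=\int_\Omega L(\omega,y,\nabla y)\,d\omega.$$

**Theorem 5.2.** *Let $\bar y\in W^{1,1}(\Omega;\mathbb R^m)$ have finite $I(\bar y)$, and put $\bar v=(\bar y,\nabla\bar y)$. Suppose that:*

(i) *there are $r>0$ and $a\in L^1(\Omega)$ such that, for almost every $\omega$, $L_\omega$ is $a(\omega)$-Lipschitz on $\bar v(\omega)+r\mathbb B$ and directionally differentiable at $\bar v(\omega)$;*

(ii) *$I(\bar y+\varphi)\ge I(\bar y)$ for all $\varphi\in C_c^\infty(\Omega;\mathbb R^m)$ of sufficiently small $C^1$ norm.*

*Then there is $P\in L^1(\Omega;\mathbb R^{m\times n})$ with $\operatorname{div}P\in L^1(\Omega;\mathbb R^m)$ such that*
$$(\operatorname{div}P(\omega),P(\omega))\in\partial_cL_\omega(\bar v(\omega))\subset\partial_ML_\omega(\bar v(\omega))\quad\text{a.e.}\tag{5.3}$$

*Proof.* We may assume that $a\ge1$. Put
$$d\mu=a\,d\omega,\qquad j_\omega=L_\omega'(\bar v(\omega);\cdot)/a(\omega).$$
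Each $j_\omega$ is $1$-Lipschitz, so $J$ is $\kappa$-Lipschitz on $H$ with $\kappa=\mu(\Omega)^{1/2}$. By (ii) and dominated convergence, $J\ge0$ on the subspace $V=\{(\varphi,\nabla\varphi):\varphi\in C_c^\infty\}$. Hence $J+\kappa\operatorname{dist}(\cdot,V)\ge0$ on $H$. The second term is the support function of $\Lambda=V^\perp\cap\kappa\mathbb B$.

Take $\lambda$ from Theorem 5.1 and set $(P_0,P)=-a\lambda$. This function is Lebesgue integrable, and its value lies in $a(\omega)\,\partial_cj_\omega=\partial_cL_\omega(\bar v(\omega))$ almost everywhere. Since $\lambda\in V^\perp$,
$$\int_\Omega(P_0\cdot\varphi+P:\nabla\varphi)\,d\omega=0\qquad\forall\varphi\in C_c^\infty(\Omega;\mathbb R^m).$$
Thus $P_0=\operatorname{div}P$. The last inclusion in (5.3) is Proposition 3.1. □

**Remark 5.2.** For $n=1$, (5.3) gives $(\dot p,p)\in\partial_ML_t(\bar y,\dot{\bar y})$. The inclusion of Ioffe and Rockafellar [12] is
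$$\dot p\in\operatorname{conv}\{w:(w,p)\in\partial_ML_t(\bar y,\dot{\bar y})\},$$
and Clarke's [2] convexifies in both variables. So (5.3) sharpens these inclusions under assumption (i). On the other hand, [12] does not require directional differentiability, and it also provides a Weierstrass condition, which we do not claim.

## 6. Concluding remarks

When the objective and constraint spaces are Asplund, second-order composed cones carry Lagrange multipliers in the sense of (3.1) without any convexity of the maps. These multipliers characterize regular proper solutions. Because the multiplier stays fixed as the error tends to zero, the rule passes to Lagrangians and to pointwise conditions for Lipschitz, directionally differentiable data.

Three restrictions cannot be dropped in general: the Asplund property in Theorem 3.1, the error term in (3.1), and directional differentiability in Theorem 4.3. We do not know whether Theorem 3.2 remains true for every nonseparable $X$.
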